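\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Monotonicity Argument for Lee's Model of\\ Preference Learning in School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a three-school model with rationally inattentive students, Lee (2022) compares the symmetric equilibria in which both rank-order lists are used and the school of uncertain value is the most competitive. The Deferred-Acceptance (DA) mechanism has such an equilibrium exactly when that school's quality lies in an open interval. In that case each of the DA and Boston mechanisms has exactly one, and the Boston equilibrium has less homogeneous reports and a more efficient allocation. We give a short, self-contained proof of this theorem. We write the equilibrium condition as an expectation whose integrand is monotone, so that no integral has to be evaluated. The proof therefore applies to every distribution of preference shocks with support $[0,1]$, including the uniform distribution that Lee assumes.
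\end{abstract}

\section{Introduction}

A school choice mechanism determines both where students are placed and what they find worth learning before they apply. The two leading mechanisms \citep{as2003} differ on both counts. Under the Deferred-Acceptance (DA) mechanism, a student can try for a popular school without raising her risk of ending up at her last choice. Under the Boston mechanism, the attempt may cost her a seat at her second choice.

\citet{lee2022} studies this difference in a model with three schools, $s$, $a$, and $b$. Schools $a$ and $b$ have known values. School $s$ is worth $v+\theta$, and a student pays a mutual-information cost to learn about her uniformly distributed shock $\theta$. Call a symmetric equilibrium \emph{interior} if school $s$ is more competitive than school $a$, but not everyone ranks $s$ first. Lee's main theorem (Propositions 1 and 2 and Corollary 2 of that paper) says that DA has an interior equilibrium exactly when $v$ lies in a certain open interval. For such $v$, each mechanism has a unique interior equilibrium, and fewer students rank $s$ first under Boston. Moreover, the Boston allocation of school $s$ crosses the DA allocation once, from below, and so dominates it in the first-order sense.

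Most of the work in Lee's proof concerns existence and uniqueness. The proof first integrates the students' choice rule in closed form. For DA, it shows that the resulting expression is single-dipped by studying an auxiliary convex function, and it treats large $v$ separately. For Boston, it proves a different crossing claim for each of two capacity regimes, one of them with subcases, and joins the two. The efficiency comparison then substitutes the closed form back into the choice rule and differentiates in two variables.

We show that these steps can be dropped if the integral is left unevaluated. Let $r$ be the fraction of students who rank $s$ first. The consistency condition for $r$ always has the root $r=1$, whether or not that root is an equilibrium. Once the factor $1-r$ is removed, the condition reads
$$
\E\left[\frac{1}{1-r+re^{y/r}}\right]=1,
$$
where $y$ is proportional to $v+\theta-c(r)$, and $c(r)$ is the price that the mechanism implicitly charges for a chance at school $s$. The denominator increases in $y$. It decreases in $r$ because $1-x\le e^{-x}$. Since the price never falls as $r$ rises, the left-hand side is increasing in $r$ under both mechanisms (Lemma \ref{lem:monotone}). The interval of $v$, existence, uniqueness, and the ranking of the two fractions follow at once (Proposition \ref{prop:equilibrium}). Single crossing then takes one displayed identity (Proposition \ref{prop:crossing}).

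Uniformity plays no part in this argument, so we state the theorem for any distribution with support $[0,1]$. We use none of Lee's results, and we also prove the optimality condition for the student's problem. As a supplement, for uniform shocks, $v>1/2$, and school $s$ no larger than school $a$, we give a short derivation of Lee's comparative statics of interior equilibria in the information cost (Proposition \ref{prop:statics}). We do not revisit Lee's free-information benchmark or the results on adjustment out of equilibrium.

\subsection{Related Literature}

The model and the theorem for uniform shocks are due to \citet{lee2022}, whose proof is the only earlier one that we know. We keep one device from that proof, which is to compare the reciprocals of the allocation probabilities. Our contribution is the monotonicity argument and the resulting extension to other distributions.

The screening advantage of the Boston mechanism under known preferences goes back to \citet{miralles2009} and \citet{acy2011}. Our language of prices is in the spirit of that work and of the pseudo-market of \citet{hz1979}. \citet{artemov2021} and \citet{chenhe2022} compare incentives to learn across mechanisms with other learning technologies. \citet{buchercaplin2021} study rational inattention under DA, and \citet{artemovpan2026} study how disclosing priorities affects learning.

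Lemma \ref{lem:condition} applies the standard optimality condition for rational inattention; see \citet{woodford2008} and \citet{yang2015} for two actions, and \citet{mm2015} and \citet{cdl2019} for many. Our proof of it uses the relative-entropy identity familiar from the algorithm of \citet{blahut1972}. The multiplication by an exponential in the proof of Proposition \ref{prop:crossing} is the usual step in proving Descartes' rule of signs for exponential sums.

\section{Model}

We recall the model of \citet{lee2022}, allowing a general distribution of shocks. There is a continuum of students of mass one. Schools $s$, $a$, and $b$ have positive capacities $\lambda_s$, $\lambda_a$, and $\lambda_b$ that sum to one. They yield payoffs $v+\theta$, $1$, and $0$, where $v\in(0,1)$. The shock $\theta$ is drawn independently for each student from a common distribution with support $[0,1]$, and $\E$ denotes expectation over $\theta$. Each student submits one of the lists $sab$ and $asb$. We write $r$ for the fraction who submit $sab$. School $s$ has more first-choice applicants per seat than school $a$ when
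$$
r>\hat r\equiv\frac{\lambda_s}{\lambda_s+\lambda_a}.
$$

\subsection{Matching mechanisms}

All schools order the students by one uniform lottery, which students do not see before applying. Fix $r\in[\hat r,1)$.

With a common priority order, DA lets students take their best remaining school in lottery order. The first $\lambda_s+\lambda_a$ of them avoid school $b$. Because $r\ge\hat r$, school $s$ fills no later than school $a$, after a mass $\lambda_s/r$ of students have chosen.

Under Boston, acceptances are final in each round. School $s$ fills in the first round because $r>\lambda_s$. If $1-r\ge\lambda_a$, so does school $a$. Otherwise, its remaining $\lambda_a-(1-r)$ seats go to students rejected by $s$.

Under either mechanism, then, the list $sab$ leads to school $s$ with probability $\lambda_s/r$, and the list $asb$ never does. The probabilities of school $a$ are:
\begin{center}
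\begin{tabular}{c|ccc}
 & DA & Boston, $r\le 1-\lambda_a$ & Boston, $r\ge 1-\lambda_a$\\ \hline
$sab$ & $\lambda_s+\lambda_a-\lambda_s/r$ & $0$ & $1-(1-\lambda_a)/r$\\
$asb$ & $\lambda_s+\lambda_a$ & $\lambda_a/(1-r)$ & $1$
\end{tabular}
\end{center}
Hence, under mechanism $\Gamma\in\{B,D\}$ (Boston or DA), the gain from submitting $sab$ instead of $asb$ is
\begin{equation}\label{eq:delta}
\Delta^\Gamma(\theta;r)=\frac{\lambda_s}{r}\left(v+\theta-c^\Gamma(r)\right),
\end{equation}
where
$$
c^D(r)=1,\qquad c^B(r)=\frac{1}{\lambda_s}\min\left\{\frac{\lambda_a r}{1-r},\,1-\lambda_a\right\}.
$$
The \emph{price} $c^\Gamma(r)$ is the probability of $a$ given up per unit of probability of $s$. We extend these formulas to $r=1$ by continuity. The main theorem needs only the following evident properties:
\begin{equation}\label{eq:price}
\begin{gathered}
\text{$c^B$ and $c^D\equiv 1$ are continuous and nondecreasing on $[\hat r,1]$,}\\
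c^B(\hat r)=1,\quad\text{and}\quad c^B(r)>1\ \text{ for } r>\hat r.
\end{gathered}
\end{equation}

\subsection{Information acquisition}

A student does not observe $\theta$. Her strategy is a measurable function $m:[0,1]\to[0,1]$, where $m(\theta)$ is the probability that her signal leads her to submit $sab$. We identify strategies that agree almost surely and write $\overline m\equiv\E[m]$. Let
$$
d(p\,\|\,q)\equiv p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}
$$
be the binary relative entropy. It is nonnegative, vanishes only when $p=q$, and is jointly convex in $(p,q)$ \citep[Chapter 2]{ct2006}. The mutual information between the shock and the report is $I(m)\equiv\E[d(m\,\|\,\overline m)]$, and each unit of it costs $\mu>0$. Given $\Gamma$ and $r$, the student maximizes
$$
U(m)\equiv\E\left[m(\theta)\Delta^\Gamma(\theta;r)\right]-\mu I(m).
$$

\section{Equilibrium Analysis}

An \emph{interior equilibrium} is a strategy $m$ with $\overline m\in(\hat r,1)$ that maximizes $U$ when $r=\overline m$. These are the symmetric equilibria that Lee compares, and uniqueness below refers to this class, as it does in Lee's paper.

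\subsection{Existence and uniqueness under costly information}

For $r\in[\hat r,1]$ and $v\in[0,1]$, define
$$
Z^\Gamma(\theta;r)\equiv 1-r+re^{\Delta^\Gamma(\theta;r)/\mu},
\qquad
H^\Gamma(r,v)\equiv\E\left[\frac{1}{Z^\Gamma(\theta;r)}\right].
$$

\begin{lemma}\label{lem:condition}
Mechanism $\Gamma$ has an interior equilibrium with fraction $r\in(\hat r,1)$ if and only if $H^\Gamma(r,v)=1$. The equilibrium strategy is then
\begin{equation}\label{eq:logit}
m(\theta)=\frac{re^{\Delta^\Gamma(\theta;r)/\mu}}{Z^\Gamma(\theta;r)}.
\end{equation}
\end{lemma}

Under the logit rule \eqref{eq:logit}, the mass of students who submit $asb$ is $(1-r)H^\Gamma(r,v)$, and the lemma requires this mass to be $1-r$. The next lemma is the key step.

\begin{lemma}\label{lem:monotone}
For each $\Gamma$, the function $H^\Gamma$ is continuous, strictly increasing in $r$, and strictly decreasing in $v$. Moreover, $H^B(\hat r,v)=H^D(\hat r,v)$, and $H^B(r,v)>H^D(r,v)$ for $r>\hat r$.
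\end{lemma}

\begin{proof}
Continuity holds because $Z^\Gamma$ is positive and continuous in $(\theta,r,v)$ on a compact set. By \eqref{eq:delta}, $Z^\Gamma=\phi(r,y)$, where
$$
\phi(r,y)\equiv 1-r+re^{y/r},\qquad y=\frac{\lambda_s}{\mu}\left(v+\theta-c^\Gamma(r)\right).
$$
The function $\phi$ is strictly increasing in $y$. This gives the monotonicity in $v$ and, by \eqref{eq:price}, the comparison of the mechanisms. Since $1-x<e^{-x}$ for $x\neq0$,
$$
\frac{\partial\phi}{\partial r}=\left(1-\frac yr\right)e^{y/r}-1<0\qquad\text{for } y\ne0,
$$
while $\phi(r,0)=1$. An increase in $r$ also weakly lowers $y$, by \eqref{eq:price}. It therefore lowers $Z^\Gamma$ weakly for every $\theta$, and strictly for all but at most one $\theta$. As the distribution is not a point mass, $H^\Gamma$ strictly increases.
\end{proof}

\begin{proposition}\label{prop:equilibrium}
Fix $\mu>0$. There are thresholds $0<\underline v<\overline v<1$ with the following properties.
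\begin{enumerate}
\item DA has an interior equilibrium if and only if $v\in(\underline v,\overline v)$, and it has at most one.
\item For $v\in(\underline v,\overline v)$, Boston also has exactly one interior equilibrium, and the equilibrium fractions satisfy $\hat r<r^B<r^D<1$.
\end{enumerate}
\end{proposition}

The reason is that $H^B$ and $H^D$ are increasing curves that start from the same point, with $H^B$ on top. If $H^D$ passes through the level one, then $H^B$ does so earlier.

\subsection{The efficiency ranking}

In an interior equilibrium $m^\Gamma$, a student with shock $\theta$ attends school $s$ with probability
$$
g^\Gamma(\theta)\equiv\frac{\lambda_s}{r^\Gamma}\,m^\Gamma(\theta),
$$
where $m^\Gamma$ is given by \eqref{eq:logit} for every $\theta$. Note that $\E[g^\Gamma]=\lambda_s$. All seats are filled and only the payoff from $s$ varies across students, so total match payoffs depend only on who attends $s$. Following Lee, we call one allocation \emph{more efficient} than another if the distribution of shocks at school $s$ is higher in the first-order sense. This criterion does not count information costs.

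\begin{proposition}\label{prop:crossing}
Let $v\in(\underline v,\overline v)$. Then $g^B$ crosses $g^D$ once, from below: there is $\theta^*\in(0,1)$ such that $g^B(\theta)-g^D(\theta)$ has the sign of $\theta-\theta^*$ for every $\theta\in[0,1]$.
\end{proposition}

\begin{corollary}\label{cor:efficiency}
For $v\in(\underline v,\overline v)$, the Boston allocation is more efficient than the DA allocation, with
$$
\E\left[g^D(\theta)\mathbf 1\{\theta\le t\}\right]>\E\left[g^B(\theta)\mathbf 1\{\theta\le t\}\right]\qquad\text{for every } t\in(0,1).
$$
\end{corollary}

With fewer applicants to school $s$, an application is more likely to succeed. The log odds of applying, which have slope $\lambda_s/(\mu r)$ in $\theta$, also respond more to the shock. The proof uses only these two consequences of $r^B<r^D$. For uniform shocks, Propositions \ref{prop:equilibrium} and \ref{prop:crossing} and Corollary \ref{cor:efficiency} are Lee's main theorem in full.

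\subsection{Changes in the cost of information}

The main theorem does not depend on this subsection, in which we return to uniform shocks. Parts 1 and 2 below are Proposition 6 of \citet{lee2022}, stated for interior equilibria. Part 3 converts Part 1 into an efficiency ranking.

\begin{proposition}\label{prop:statics}
Suppose that $\theta$ is uniform, $v>1/2$, and $\lambda_s\le\lambda_a$.
\begin{enumerate}
\item There is $\overline\mu>0$ such that DA has an interior equilibrium exactly when $\mu<\overline\mu$. Its fraction $r^D_\mu$ is strictly increasing on $(0,\overline\mu)$, with limits $v$ and $1$ at the two ends.
\item If Boston has interior equilibria at $\mu<\mu'$ and $r^B_\mu>1/2$, then $r^B_\mu<r^B_{\mu'}$. If $v\le\frac12+\frac{\lambda_b}{\lambda_s}$, then every interior equilibrium of Boston has $r^B_\mu\le\max\{\frac12,1-\lambda_a\}$.
\item If $\mu<\mu'<\overline\mu$, then the DA allocation at $\mu$ is more efficient than the one at $\mu'$.
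\end{enumerate}
\end{proposition}

\section{Conclusion}

In Lee's model, when school $s$ is the most competitive, the two mechanisms differ only in the price of a chance at $s$. DA holds this price at one, whereas Boston charges a higher price that never falls with demand. The equilibrium condition is monotone in both demand and price, shock by shock. This fact yields the existence, uniqueness, and ordering of the interior equilibria for $v\in(\underline v,\overline v)$, and the logit form of the choice rule turns that ordering into the efficiency ranking. Neither step depends on the shape of the shock distribution.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:condition}}

Fix $\Gamma$ and $r\in(\hat r,1)$, and let $m^*$ be the right-hand side of \eqref{eq:logit}. Then $m^*/r=e^{\Delta/\mu}/Z$ and $(1-m^*)/(1-r)=1/Z$. The second equality shows that $\E[m^*]=r$ if and only if $H^\Gamma(r,v)=1$. For any strategy $m$, expanding the logarithms gives
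$$
d(m\,\|\,r)-d(m\,\|\,m^*)=\frac{m\Delta}{\mu}-\ln Z,
\qquad
I(m)=\E[d(m\,\|\,r)]-d(\overline m\,\|\,r).
$$
Therefore,
\begin{equation}\label{eq:identity}
\frac{U(m)}{\mu}=\E[\ln Z]-\E[d(m\,\|\,m^*)]+d(\overline m\,\|\,r).
\end{equation}
In particular, $U(m^*)\ge\mu\E[\ln Z]$.

Suppose that $m$ is an equilibrium with $\overline m=r$. Then $U(m)\ge U(m^*)$, so \eqref{eq:identity} forces $\E[d(m\,\|\,m^*)]=0$. Thus $m=m^*$ almost surely, and $\E[m^*]=r$.

Conversely, suppose that $\E[m^*]=r$. Jensen's inequality gives $\E[d(m\,\|\,m^*)]\ge d(\overline m\,\|\,r)$ for every $m$. By \eqref{eq:identity}, $U(m)\le\mu\E[\ln Z]\le U(m^*)$, so $m^*$ is an equilibrium. \qed

\subsection{Proof of Proposition \ref{prop:equilibrium}}

(\underline{Part 1}) For every $r$ and $\theta$, we have $Z^D\le1$ when $v=0$ and $Z^D\ge1$ when $v=1$, with strict inequalities for $\theta\in(0,1)$. Hence $H^D(r,0)>1>H^D(r,1)$. By Lemma \ref{lem:monotone}, there are unique $\underline v,\overline v\in(0,1)$ such that
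$$
H^D(\hat r,\underline v)=1=H^D(1,\overline v),
$$
and $\underline v<\overline v$ because $H^D(1,\underline v)>H^D(\hat r,\underline v)=1$. The continuous, strictly increasing function $H^D(\cdot,v)$ equals one at most once. It does so in $(\hat r,1)$ if and only if $H^D(\hat r,v)<1<H^D(1,v)$, that is, if and only if $\underline v<v<\overline v$. By Lemma \ref{lem:condition}, such roots correspond one-to-one to interior equilibria.

\medskip
(\underline{Part 2}) By Lemma \ref{lem:monotone},
$$
H^B(\hat r,v)=H^D(\hat r,v)<1=H^D(r^D,v)<H^B(r^D,v).
$$
So the continuous, strictly increasing function $H^B(\cdot,v)$ equals one at exactly one point of $(\hat r,1)$, and that point lies below $r^D$. Lemma \ref{lem:condition} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:crossing} and Corollary \ref{cor:efficiency}}\label{sec:crossing}

By \eqref{eq:delta} and \eqref{eq:logit},
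$$
\frac{\lambda_s}{g^\Gamma(\theta)}=r^\Gamma+(1-r^\Gamma)e^{-\Delta^\Gamma(\theta;r^\Gamma)/\mu}=r^\Gamma+A^\Gamma e^{-k^\Gamma\theta},
$$
where $k^\Gamma\equiv\lambda_s/(\mu r^\Gamma)$, and $A^\Gamma>0$ does not depend on $\theta$. Thus $g^B(\theta)-g^D(\theta)$ has the sign of
$$
e^{k^D\theta}\left(\frac{\lambda_s}{g^D(\theta)}-\frac{\lambda_s}{g^B(\theta)}\right)
=(r^D-r^B)e^{k^D\theta}+A^D-A^Be^{-(k^B-k^D)\theta}.
$$
The right-hand side is continuous and strictly increasing in $\theta$, because $r^B<r^D$ and $k^B>k^D>0$. It takes both signs on $[0,1]$, because $\E[g^B-g^D]=0$ and the distribution has full support. Its unique zero is the required $\theta^*\in(0,1)$.

For the corollary, $\E[g^B]=\E[g^D]$ gives
$$
\E\left[(g^D-g^B)\mathbf 1\{\theta\le t\}\right]=\E\left[(g^B-g^D)\mathbf 1\{\theta>t\}\right].
$$
By full support, the left-hand side is positive if $0<t\le\theta^*$, and the right-hand side is positive if $\theta^*\le t<1$. \qed

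\subsection{Proof of Proposition \ref{prop:statics}}

Let $z\equiv\lambda_s/\mu$, $k\equiv z/r$, and $w\equiv v+1-c^\Gamma(r)$, so that $Z(\theta)=1-r+re^{k(w+\theta-1)}$. The rule \eqref{eq:logit} is $m=(\ln Z)'/k$. With uniform shocks, the condition $\E[m]=r$ is therefore $Z(1)=e^zZ(0)$. Since $(1-r)/r=(k-z)/z$, for $r<1$ this rearranges to
$$
w=\frac{K(z)-K(z-k)}{k},\qquad\text{where } K(x)\equiv\ln\frac{e^x-1}{x},\quad K(0)\equiv0.
$$
We have $K'=\frac12+L$, where $L(x)\equiv\frac12\coth\frac x2-\frac1x$ and $L(0)\equiv0$. The function $L$ is continuous and odd, and it tends to $\frac12$ as $x\to\infty$. It is strictly increasing because $L'(x)=x^{-2}-(2\sinh\frac x2)^{-2}>0$ for $x\ne0$. So $r\in(\hat r,1)$ is an equilibrium fraction if and only if
\begin{equation}\label{eq:uniform}
v=V(r,z)+c^\Gamma(r)-1,\qquad\text{where } V(r,z)\equiv\frac12+\int_0^1L\left(z-\frac{zu}{r}\right)du.
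\end{equation}
The function $V$ is continuous, and it is strictly increasing in $r\in(0,1]$. For $r\ge\frac12$, substituting $x=1-u/r$ and using that $L$ is odd gives
$$
V(r,z)=\frac12+r\int_{1/r-1}^1L(zx)\,dx.
$$
Hence $V(\frac12,z)=\frac12$. For each $r>\frac12$, the value $V(r,z)$ increases strictly from $\frac12$ to $r$ as $z$ runs over $(0,\infty)$.

\medskip
(\underline{Part 1}) Under DA, \eqref{eq:uniform} is $V(r,z)=v$. Every root exceeds $\frac12\ge\hat r$, because $v>\frac12$. A root below one exists exactly when $V(1,z)>v$. This means $z>\underline z$, where $\underline z$ is the unique solution of $V(1,\underline z)=v$. Set $\overline\mu\equiv\lambda_s/\underline z$. The root is strictly decreasing in $z$, since $V$ is strictly increasing in both arguments for $r>\frac12$. It tends to $1$ as $z\downarrow\underline z$, since $V(r,\underline z)<v$ for every $r<1$. It tends to $v$ as $z\to\infty$, since $V(r,z)\to r$ for every $r>\frac12$.

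\medskip
(\underline{Part 2}) Under Boston, $V(r,z)+c^B(r)-1$ is strictly increasing in $r$. At $r=r^B_\mu>\frac12$, it falls below $v$ when $\mu$ rises to $\mu'$. Thus $r^B_{\mu'}>r^B_\mu$. Next, if an equilibrium fraction $r$ exceeds $\max\{\frac12,1-\lambda_a\}$, then $V(r,z)>\frac12$ and $c^B(r)-1=\lambda_b/\lambda_s$. By \eqref{eq:uniform}, $v>\frac12+\frac{\lambda_b}{\lambda_s}$.

\medskip
(\underline{Part 3}) By Part 1, the equilibrium at $\mu$ has a smaller $r$, and hence a larger $k=\lambda_s/(\mu r)$, than the equilibrium at $\mu'$. These are the only two comparisons used in Section \ref{sec:crossing}, so that argument applies with the equilibria at $\mu$ and $\mu'$ in the roles of $B$ and $D$. \qed

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu et~al.(2011)]{acy2011}
Abdulkadiro\u{g}lu, A., Y.-K. Che, and Y. Yasuda (2011): ``Resolving Conflicting Preferences in School Choice: The `Boston Mechanism' Reconsidered,'' \emph{American Economic Review}, 101, 399--410.

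\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{as2003}
Abdulkadiro\u{g}lu, A. and T. S\"onmez (2003): ``School Choice: A Mechanism Design Approach,'' \emph{American Economic Review}, 93, 729--747.

\bibitem[Artemov(2021)]{artemov2021}
Artemov, G. (2021): ``Assignment Mechanisms: Common Preferences and Information Acquisition,'' \emph{Journal of Economic Theory}, 198, 105370.

\bibitem[Artemov and Pan(2026)]{artemovpan2026}
Artemov, G. and S. Pan (2026): ``Priority Transparency, Admission Chances, and Information Acquisition in School Choice,'' arXiv:2608.20698.

\bibitem[Blahut(1972)]{blahut1972}
Blahut, R. E. (1972): ``Computation of Channel Capacity and Rate-Distortion Functions,'' \emph{IEEE Transactions on Information Theory}, 18, 460--473.

\bibitem[Bucher and Caplin(2021)]{buchercaplin2021}
Bucher, S. F. and A. Caplin (2021): ``Inattention and Inequity in School Matching,'' NBER Working Paper 29586.

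\bibitem[Caplin et~al.(2019)]{cdl2019}
Caplin, A., M. Dean, and J. Leahy (2019): ``Rational Inattention, Optimal Consideration Sets, and Stochastic Choice,'' \emph{Review of Economic Studies}, 86, 1061--1094.

\bibitem[Chen and He(2022)]{chenhe2022}
Chen, Y. and Y. He (2022): ``Information Acquisition and Provision in School Choice: A Theoretical Investigation,'' \emph{Economic Theory}, 74, 293--327.

\bibitem[Cover and Thomas(2006)]{ct2006}
Cover, T. M. and J. A. Thomas (2006): \emph{Elements of Information Theory}, 2nd ed., Wiley.

\bibitem[Hylland and Zeckhauser(1979)]{hz1979}
Hylland, A. and R. Zeckhauser (1979): ``The Efficient Allocation of Individuals to Positions,'' \emph{Journal of Political Economy}, 87, 293--314.

\bibitem[Lee(2022)]{lee2022}
Lee, S. (2022): ``Preference Learning in School Choice Problems,'' arXiv:2202.08366.

\bibitem[Mat\v{e}jka and McKay(2015)]{mm2015}
Mat\v{e}jka, F. and A. McKay (2015): ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model,'' \emph{American Economic Review}, 105, 272--298.

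\bibitem[Miralles(2009)]{miralles2009}
Miralles, A. (2009): ``School Choice: The Case for the Boston Mechanism,'' in \emph{Auctions, Market Mechanisms and Their Applications}, Springer.

\bibitem[Woodford(2008)]{woodford2008}
Woodford, M. (2008): ``Information-Constrained State-Dependent Pricing,'' NBER Working Paper 14620.

\bibitem[Yang(2015)]{yang2015}
Yang, M. (2015): ``Coordination with Flexible Information Acquisition,'' \emph{Journal of Economic Theory}, 158, 721--738.

\end{thebibliography}
\end{document}
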